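# Near-Optimal Distributed Learning through Fixed Commit Timers and a Few Random Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

Edge workers in a parameter server (PS) system are conveniently driven by timers, so that each commits once per period and the order of commits repeats. The fastest known algorithms for minimizing an average of $m$ smooth convex losses instead draw a new random worker at every step. Some randomness is indispensable, since every deterministic method is slower by a factor $\sqrt m$. This paper shows that a few bits suffice. We give *STP*, an explicit timer-driven synchronization model that reaches error $\varepsilon$ with $O(m\log\log m+\log m\,\sqrt{mLR^2/\varepsilon})$ commits, where $L$ is the smoothness and $R$ the initial distance. This is within a factor $\log m$ of the lower bound for all randomized methods. The whole run uses $O(\log\log m)$ cyclic orders and $O(\log m\,\log\log m)$ random bits, regardless of the accuracy, the dimension and the dissimilarity of the local losses. We prove that $\Omega(\log m)$ bits are necessary. We also obtain a near-optimal linear rate for strongly convex problems, and a wall-clock guarantee for workers of different speeds.

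## 1 Introduction

In edge learning, each device keeps its own data and sends updates, or *commits*, to a PS. The devices differ in speed, and commits are costly. The ADSP model of Hu, Wang, and Wu (2020) gives all workers the same commit rate and triggers commits by timers, which a scheduler resets once per epoch. Its authors prove an $O(\sqrt T)$ regret bound and tune the commit rate by online search. The question behind their design is how fast such a system can be made to converge.

Timers pose a specific difficulty. With equal rates, workers commit in the same cyclic order throughout an epoch. A method with a deterministic order needs $\Omega(m\sqrt{LR^2/\varepsilon})$ gradients in the worst case, which is no better than bulk synchronous training with Nesterov's method. Independent random sampling reduces the leading term to $\sqrt{mLR^2/\varepsilon}$, which is optimal (Woodworth and Srebro 2016; Allen-Zhu 2017). The analyses of the optimal methods need the next worker to be random given the past. Under timers, this fails after one period.

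We show that the speedup survives even when the order comes from a list of fewer than $m$ candidates and is almost never changed. Our model, STP (Staggered Timer Parallel), keeps the equal rates, timers and epochs of ADSP. It changes the timer phases, the times at which workers pull, and the update rule of the PS. The main results are as follows.

▷ For *every* cyclic order, an epoch of STP obeys an accelerated error bound. Apart from overlap between workers' computations, the order enters only through partial sums of one fixed family of vectors, the local gradients at the optimum (Theorem 1).

▷ Each order is specified by $\log_2 m$ random bits. With condition number $\kappa$, STP needs $O((m+\log m\,\sqrt{m\kappa})\log(\kappa/\varepsilon))$ commits for relative error $\varepsilon$ (Theorem 2). For general convex losses, $O(\log\log m)$ orders give a near-optimal rate at every accuracy (Theorem 3). No bound depends on the dimension.

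▷ A method with $b$ random bits gains at most a factor $O(2^b)$ over deterministic methods (Theorem 4). The number of bits needed for near-optimal smooth convex finite-sum optimization is therefore $\log m$, up to a factor $O(\log\log m)$.

## 2 Background and Motivation

### 2.1 Gradient Commits in the PS Architecture

Worker $i\in\{1,\dots,m\}$ holds a convex loss $f_i:\mathbb R^d\to\mathbb R$ with $L$-Lipschitz gradient. No similarity between the losses is assumed. The objective is
$$F(x)=\frac1m\sum_{i=1}^m f_i(x),$$
with a minimizer $x^*$ and minimum $F^*$. A worker pulls a point from the PS and commits its exact local gradient at that point. We assume $m=2^\ell$ with $\ell\ge2$. Padding with zero losses arranges this and changes only constants.

A *period* lasts $\Gamma$ time units and has $m$ equal *slots*. An *order* $\pi$ is a bijection from workers to slots. The commit in slot $j$ of period $k$ has index $t=(k-1)m+j$.

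Worker $i$ has a *lag* $\tau_i\in\{1,\dots,m\}$: the point it pulls for commit $t$ may depend only on commits up to $t-\tau_i$. Write $\tau(t)$ for the lag of the worker that makes commit $t$. The *load* is the largest number of gradients in progress at once:
$$\Lambda(\pi)=\max_r\ \#\{t:\ t-\tau(t)<r\le t\}\ \le\ \max_i\tau_i .$$
With *unit lags*, $\Lambda=1$, and we have the usual finite-sum oracle restricted to cyclic passes.

Let $D_\phi(x,p)=\phi(x)-\phi(p)-\langle\nabla\phi(p),x-p\rangle$. We use two standard facts about a convex $L'$-smooth function $\phi$. First,
$$\|\nabla\phi(x)-\nabla\phi(p)\|^2\le 2L'D_\phi(x,p). \tag{1}$$
Second, if $p$ minimizes $\phi$, then $n$ steps of Nesterov's method from $z$ return $x$ with
$$\phi(x)-\phi(p)\le 2L'\|z-p\|^2/(n+1)^2 \tag{2}$$
(Nesterov 1983; Beck and Teboulle 2009).

### 2.2 Existing Schedules and Their Guarantees

Woodworth and Srebro (2016) prove the lower bound $\Omega(m+\sqrt{mLR^2/\varepsilon})$ for randomized methods. For strongly convex problems, with $\kappa$ large and $\varepsilon$ small, they prove $\Omega(m+\sqrt{m\kappa}\log(1/\varepsilon))$. Independent sampling attains these bounds up to logarithms (Allen-Zhu 2017; Lan and Zhou 2018). Song, Jiang, and Ma (2020) obtain $O(m\log\log m+\sqrt{mLR^2/\varepsilon})$. All these methods spend about $\log m$ random bits per stochastic step. Jin et al. (2025) reuse one independent sample across outer iterations, but that sample is still large.

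Shamir (2016) shows that one shuffle suffices for least squares when $\kappa$ is below $m$ by a polylogarithmic factor. Variance reduction without replacement is analyzed for general losses by Ying, Yuan, and Sayed (2017), Malinovsky, Sailanbayev, and Richtárik (2021), and Huang et al. (2021). For $\kappa\ge m$, none of their worst-case guarantees improves on the deterministic $m\sqrt\kappa$. Huang et al. leave the gap to independent sampling as an open question. In systems work, Chen, Wang, and Li (2019) stagger commits to relieve congestion at the PS.

### 2.3 Impact of a Fixed Order

Suppose that progress requires alternating between two halves of the workers. If one half occupies the first half of each period, a period contains only two alternations. This is the mechanism behind the deterministic lower bound.

A random order is unlikely to separate any given pair of halves. After the first period, however, the iterates depend on the order, so their gradients can no longer be treated as a random sample. We therefore look for a method whose analysis uses randomness only at the optimum, which does not depend on the order.

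## 3 STP Overview

Training is divided into epochs. At the start of an epoch, the scheduler broadcasts one $\ell$-bit number, from which each worker computes its slot. The timers then run unchanged until the epoch ends.

The PS keeps one averaged model per worker and pulls these models together with multipliers on the edges of a tree. For a slot $j$, let $\operatorname{low}(j)$ be the largest power of two dividing $j$. The parent of $j<m$ is $j^+=j+\operatorname{low}(j)$, and $m$ is the root. The subtree of $j$ is the dyadic interval
$$I_j=\{j-\operatorname{low}(j)+1,\dots,j\}.$$

The tree has two useful properties. At most $\ell$ edges pass over any boundary between consecutive slots, one for each value of $\operatorname{low}$. The coupling therefore costs only a factor $\ell$ in step size. Also, the proper subtrees have only $\ell$ distinct sizes, so the optimal multipliers are small under a random order.

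Several ingredients are borrowed. The tree is that of Fenwick (1994), and the dyadic treatment of partial sums is familiar from private counting (Dwork et al. 2010). Sequential sweeps with edge multipliers appear in Wei and Ozdaglar (2012), and their combination with Nesterov averaging follows the pattern of Ouyang et al. (2015). Proximal steps centered at several earlier iterates are used by Zhang and Jaillet (2025). We also use control variates (Johnson and Zhang 2013), multiplicative hashing (Carter and Wegman 1979) and recursive regularization (Allen-Zhu 2018). Partial sums of gradients are known to govern shuffled SGD (Mishchenko, Khaled, and Richtárik 2020; Lu, Guo, and De Sa 2022).

## 4 STP Algorithms and Analysis

### 4.1 Worker and PS Procedures

Algorithm 1 acts on convex $L'$-smooth functions $\phi_1,\dots,\phi_m$, indexed here by slot. Its parameters are a number of periods $K$ and a coupling weight $\omega>0$. Put
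$$\gamma=2L'\Lambda+\ell\omega,\qquad \beta=\omega/K^2,\qquad A_k=k(k+1)/2,\qquad s(t)=\max\{t-\tau(t),0\}.$$

The update uses a weighted multigraph on the indices $0,\dots,Km$. An edge $(s,t)$ *crosses* $r$ if $s<r\le t$. There are three kinds of edges:

* a *pull edge* $(s(t),t)$ of weight $2L'$, for each $t\ge1$;
* a *tree edge* $((k-1)m+e,\ (k-1)m+e^+)$ of weight $\omega$, for each period $k$ and each $e<m$;
* a *chain edge* $(r-1,r)$ for each $r\ge 1$, weighted so that the edges crossing $r$ have total weight $\gamma$.

Chain weights are nonnegative, because at most $\Lambda$ pull edges and $\ell$ tree edges cross any $r$. We write $\sum_{s\to t}$ for a sum over the edges entering $t$, and $\omega_{s,t}$ for their weights.

> **Algorithm 1: Worker and PS procedures**
>
> Given $z_0$, set $x_j^0=z_0$ and $y_j^0=0$ for all $j$. Keep $y_m^k=0$ throughout.
>
> For $k=1,\dots,K$ and $j=1,\dots,m$, with $t=(k-1)m+j$:
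>
> 1. The worker in slot $j$ pulls $w_t=(A_{k-1}x_j^{k-1}+k\,z_{s(t)})/A_k$ and commits $g_t=\nabla\phi_j(w_t)$.
> 2. The PS forms $G_t=k\big(g_t-y_j^{k-1}+\sum_{e:\,e^+=j}y_e^{k-1}\big)$.
> 3. It sets $z_t=\big(\sum_{s\to t}\omega_{s,t}z_s-G_t\big)\big/\sum_{s\to t}\omega_{s,t}$.
> 4. It sets $x_j^k=(A_{k-1}x_j^{k-1}+k\,z_t)/A_k$.
> 5. For each child $e$ of $j$, it sets $y_e^k=y_e^{k-1}+\beta k\,(z_t-z_{(k-1)m+e})$.
>
> Return $x_1^K,\dots,x_m^K$.

Each message is one vector. The PS stores $O(m)$ vectors and performs $O(1)$ vector operations per commit on average.

### 4.2 The Impact of the Order on Convergence

For vectors $g_1^*,\dots,g_m^*$ indexed by worker, define the *imbalance* of an order by
$$\operatorname{Imb}(\pi)=\sum_{e=1}^{m-1}\Big\|\sum_{i:\ \pi(i)\in I_e}g_i^*\Big\|^2 .$$

**Theorem 1.** *Let $p$ minimize $\sum_j\phi_j$, and let $g_i^*$ be the gradient at $p$ of the function held by worker $i$. For every order $\pi$, Algorithm 1 satisfies*
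$$\sum_{j=1}^m D_{\phi_j}(x_j^K,p)\ \le\ \frac{2L'\Lambda(\pi)+\ell\omega}{K^2}\,\|z_0-p\|^2+\frac{\operatorname{Imb}(\pi)}{\omega}.$$

All proofs are in the appendices. Theorem 1 is deterministic, and the vectors $g_i^*$ do not depend on $\pi$. Since the imbalance is quadratic in them, its expectation depends only on how the order treats pairs of workers.

Identify both the workers and the slots with the field $\mathrm{GF}(2^\ell)$, where slot $j$ corresponds to the binary expansion of $j-1$. A *hashed order* is $\pi(i)=a\cdot i$. The field element $a$ is given by $\ell$ fair bits, with $a=0$ replaced by $1$.

**Lemma 1.** *Let $\sum_i g_i^*=0$. For a hashed order, and also for a uniformly random order,*
$$\mathbb E\operatorname{Imb}(\pi)\le2\ell\sum_i\|g_i^*\|^2 .$$
*For a uniformly random order, $\mathbb E\Lambda\le\ell+2\bar\tau$, where $\bar\tau$ is the mean lag.*

### 4.3 The Scheduler

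The state between epochs is a model $z$ and a list $c=(c_1,\dots,c_m)$ of stored gradients, with mean $\bar c$. Each epoch works on a regularized objective
$$G(x)=F(x)+\tfrac\lambda2\|x-v\|^2+\text{const},\qquad 0<\lambda\le L. \tag{3}$$

> **Algorithm 2: $\textsc{Epoch}(G,z,c,\theta,K)$, for $0<\theta\le1$**
>
> 1. Draw a new order and set the timers.
> 2. Run Algorithm 1 from $z$, with $L'=2L$ and $\omega=4\ell L/\theta$, on the functions $f_i(x)+\frac\lambda2\|x-v\|^2-\langle c_i-\bar c,x\rangle$. Let $x_i$ be the output for worker $i$.
> 3. In one more period, collect $c_i'=\nabla f_i(x_i)$.
> 4. Return $z'=\frac1m\sum_i x_i$ and $c'$.

An epoch uses $K+1$ commits per worker. It lasts at most $K+2$ periods, including the lead time for the first pulls. Define
$$S(c,p)=\frac1{Lm}\sum_i\|c_i-\nabla f_i(p)\|^2,\qquad H=\frac{8L(\mathbb E\Lambda+\ell^2)}{m}.$$
With unit lags, $H=\Theta(L\log^2 m/m)$. This quantity takes the place of $L$ in the convergence rates.

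**Lemma 2.** *Let $p$ minimize $G$. Let the order be hashed or uniform, and independent of the inputs. Conditionally on the inputs,*
$$\mathbb E\big[S(c',p)+\lambda\|z'-p\|^2\big]\le\theta\,S(c,p)+\frac{H}{\theta K^2}\|z-p\|^2 .$$
*In particular, $K=\lceil\theta^{-1}\sqrt{H/\lambda}\,\rceil$ contracts $S(c,p)+\lambda\|z-p\|^2$ by the factor $\theta$ in expectation.*

### 4.4 Convergence Analysis

In the next two theorems, the orders of different epochs are independent, and are either all hashed or all uniform. The initial model is $x_0$. The epoch parameters are given explicitly in Appendices C and D.

**Theorem 2 (Strongly convex objective).** *Let $F$ be $\mu$-strongly convex, $\kappa=L/\mu$, $F(x_0)-F^*\le\Delta$ and $0<\varepsilon\le\Delta$. For any $0<\rho\le1/4$, STP attains $\mathbb EF(\hat x)-F^*\le\varepsilon$ with*
$$\Big\lceil\frac{\log(2\kappa\Delta/\varepsilon)}{\log(1/\rho)}\Big\rceil\ \text{ epochs of }\ O\big(1+\rho^{-5/2}\sqrt{H/\mu}\big)\ \text{ periods each.}$$
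*With unit lags, hashed orders and $\rho=1/4$, it uses*
$$O\big((m+\log m\,\sqrt{m\kappa})\log(2\kappa\Delta/\varepsilon)\big)\ \text{ commits}$$
*and $O(\log m\cdot\log(2\kappa\Delta/\varepsilon))$ random bits.*

Without strong convexity, the number of orders need not grow with the accuracy. A deterministic method is only a factor $m$ short of the optimal error, and this gap can be closed at a doubly exponential rate.

**Theorem 3 (Convex objective).** *Let $\|x_0-x^*\|\le R$ and $0<\varepsilon\le LR^2$. STP, with deterministic full-gradient steps at the beginning and the end, attains $\mathbb EF(\hat x)-F^*\le\varepsilon$ with $O(\log\log m)$ epochs and $O(\log\log m+\sqrt{HR^2/\varepsilon})$ periods in total. With unit lags and hashed orders, it uses*
$$O\Big(m\log\log m+\log m\,\sqrt{mLR^2/\varepsilon}\Big)\ \text{ commits}\quad\text{and}\quad O(\log m\,\log\log m)\ \text{ random bits.}$$

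Timers that are never reset already give a polynomial gain.

**Corollary 1 (One order).** *Assume unit lags, and use one hashed or uniform order for the entire run.*

*(a) Let $\|x_0-x^*\|\le R$. For every integer $K\ge1$, $3K+2$ commits per worker suffice for*
$$\mathbb EF(\hat x)-F^*=O\Big(\frac{\sqrt{\log m}}{m^{1/4}}\cdot\frac{LR^2}{K^2}\Big).$$

*(b) Let every $f_i$ be $\mu$-strongly convex, and put $\sigma_*^2=\frac1m\sum_i\|\nabla f_i(x^*)\|^2$. For integers $n\ge1$ and $K\ge4\sqrt{\kappa/m}$, $nK$ commits per worker suffice for*
$$\mathbb E\|\hat x-x^*\|^2\le2^{-n}\|x_0-x^*\|^2+\frac{64\,\ell^2\sigma_*^2}{\mu^2mK^2}.$$

Under the assumptions of (b), Mishchenko, Khaled, and Richtárik (2020) bound the squared distance of shuffle-once SGD by $\tilde O(\kappa\sigma_*^2/(\mu^2mK^2))$ after $K\gtrsim\kappa/m$ passes. Up to logarithms, (b) removes the factor $\kappa$ and takes the square root of the threshold.

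We next account for different speeds. Suppose worker $i$ needs time $t_i\in(0,\Gamma]$ to pull, compute and commit, and let $\bar t$ be the mean of these times. Then $\tau_i=\lceil mt_i/\Gamma\rceil$. For uniform orders, Lemma 1 gives $H/L=O(\bar t/\Gamma+\ell^2/m)$, and Theorem 2 yields the following.

**Corollary 2 (Heterogeneous speeds).** *Under the assumptions of Theorem 2, STP with uniform orders reaches expected error $\varepsilon$ in wall-clock time*
$$O\Big(\big(\Gamma+\sqrt{\kappa\,\Gamma\,\bar t}+\Gamma\log m\,\sqrt{\kappa/m}\big)\log(2\kappa\Delta/\varepsilon)\Big),$$
*not counting arithmetic at the PS.*

With $\Gamma=\max_i t_i$, bulk synchronous acceleration has leading factor $\Gamma\sqrt\kappa$. STP improves on it without raising any worker's commit rate, because fast workers pull shortly before their slots.

## 5 Performance Limits

A *query* $(i,x)$ returns $f_i(x)$ and $\nabla f_i(x)$. Part (a) of the next theorem allows arbitrary adaptive queries, with or without timers.

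**Theorem 4.** *Consider a method that starts at $0$, uses at most $b$ fair random bits, makes at most $Q\ge1$ queries, and outputs $\hat x$. Let $d$ be sufficiently large.*

*(a) If $2^b\le m/2$, there are convex $L$-smooth losses with $\|x^*\|\le R$ such that, for every outcome of the bits,*
$$F(\hat x)-F^*\ge\frac{LR^2}{256\,(1+2^bQ/m)^2}.$$

*(b) Let $\kappa=L/\mu\ge2$. Suppose that the sequence of queried workers depends only on the bits, and that all query points and the output lie in the span of earlier gradients. There are $\mu$-strongly convex $L$-smooth losses with $x^*\ne0$ such that, for every outcome of the bits,*
$$\|\hat x-x^*\|^2\ge2^{-b-1}\exp\big(-8\lceil2Q/m\rceil/\sqrt\kappa\big)\,\|x^*\|^2 .$$

By (a), matching the commit count of Theorem 3 for small $\varepsilon$ requires
$$b\ge\tfrac12\log_2m-\log_2\log_2m-O(1).$$
The table summarizes the convex case, with $X=\sqrt{LR^2/\varepsilon}$ and constants omitted.

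| Method | Commits | Random bits |
|---|---|---|
| Bulk synchronous Nesterov | $mX$ | $0$ |
| Independent sampling (Song, Jiang, and Ma 2020) | $m\log\log m+\sqrt m\,X$ | $\log m$ per stochastic step |
| STP, one order | $m+m^{7/8}(\log m)^{1/4}X$ | $\log m$ in total |
| STP | $m\log\log m+\sqrt m\,X\log m$ | $\log m\,\log\log m$ in total |

Part (b) covers STP. It shows that relative squared distance $\varepsilon\le4^{-b-1}$ requires $\lceil 2Q/m\rceil\ge\frac1{16}\sqrt\kappa\ln(1/\varepsilon)$, which is the deterministic rate. So for such methods the number of bits must grow with $\log(1/\varepsilon)$ in the strongly convex case, as it does in Theorem 2.

## 6 Concluding Remarks

Equal commit rates and fixed timers are compatible with near-optimal convergence on arbitrary smooth convex local losses. For convex problems, the $\sqrt m$ advantage of randomized methods can be obtained, up to a logarithm, from a number of random bits that is independent of the accuracy and the dimension.

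Three gaps remain. The commit counts carry a factor $\log m$. The bounds on the number of bits differ by a factor $\log\log m$ in the convex case. A single order is shown to give a polynomial speedup, but not the optimal one. The results assume convex losses and exact local gradients, and we report no experiments.

## References

Allen-Zhu, Z. 2017. Katyusha: The first direct acceleration of stochastic gradient methods. *STOC*.

Allen-Zhu, Z. 2018. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. *NeurIPS*.

Beck, A., and Teboulle, M. 2009. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sciences*.

Carter, J. L., and Wegman, M. N. 1979. Universal classes of hash functions. *JCSS*.

Chen, C.; Wang, W.; and Li, B. 2019. Round-robin synchronization: Mitigating communication bottlenecks in parameter servers. *INFOCOM*.

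Dwork, C.; Naor, M.; Pitassi, T.; and Rothblum, G. N. 2010. Differential privacy under continual observation. *STOC*.

Fenwick, P. M. 1994. A new data structure for cumulative frequency tables. *Software: Practice and Experience*.

Hu, H.; Wang, D.; and Wu, C. 2020. Distributed machine learning through heterogeneous edge systems. *AAAI*. arXiv:1911.06949.

Huang, X.; Yuan, K.; Mao, X.; and Yin, W. 2021. Improved analysis and rates for variance reduction under without-replacement sampling orders. arXiv:2104.12112.

Jin, Y.; Karmarkar, I.; Sidford, A.; and Wang, J. 2025. Reusing samples in variance reduction. Preprint.

Johnson, R., and Zhang, T. 2013. Accelerating stochastic gradient descent using predictive variance reduction. *NIPS*.

Lan, G., and Zhou, Y. 2018. An optimal randomized incremental gradient method. *Mathematical Programming*.

Lu, Y.; Guo, W.; and De Sa, C. 2022. GraB: Finding provably better data permutations than random reshuffling. *NeurIPS*.

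Malinovsky, G.; Sailanbayev, A.; and Richtárik, P. 2021. Random reshuffling with variance reduction: New analysis and better rates. arXiv:2104.09342.

Mishchenko, K.; Khaled, A.; and Richtárik, P. 2020. Random reshuffling: Simple analysis with vast improvements. *NeurIPS*.

Nesterov, Y. 1983. A method for solving the convex programming problem with convergence rate $O(1/k^2)$. *Doklady AN SSSR*.

Ouyang, Y.; Chen, Y.; Lan, G.; and Pasiliao, E. 2015. An accelerated linearized alternating direction method of multipliers. *SIAM J. Imaging Sciences*.

Shamir, O. 2016. Without-replacement sampling for stochastic gradient methods. *NIPS*. arXiv:1603.00570.

Song, C.; Jiang, Y.; and Ma, Y. 2020. Variance reduction via accelerated dual averaging for finite-sum optimization. *NeurIPS*.

Wei, E., and Ozdaglar, A. 2012. Distributed alternating direction method of multipliers. *CDC*.

Woodworth, B., and Srebro, N. 2016. Tight complexity bounds for optimizing composite objectives. *NIPS*.

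Ying, B.; Yuan, K.; and Sayed, A. H. 2017. Variance-reduced stochastic learning under random reshuffling. arXiv:1708.01383.

Zhang, J., and Jaillet, P. 2025. Multi-timescale primal dual hybrid gradient with application to distributed optimization. arXiv:2506.15387.

## Appendix A: Proof of Theorem 1

Write $z_{k,j}=z_{(k-1)m+j}$ and $\delta_e^k=z_{k,e^+}-z_{k,e}$. Sums over $e$ run from $1$ to $m-1$.

**The PS update.** Step 3 gives $G_t=\sum_{s\to t}\omega_{s,t}(z_s-z_t)$. Hence
$$\langle G_t,z_t-p\rangle=\sum_{s\to t}\frac{\omega_{s,t}}2\Big(\|z_s-p\|^2-\|z_t-p\|^2-\|z_t-z_s\|^2\Big).$$
For $1\le t<Km$, the weight entering $t$ minus the weight leaving $t$ equals the weight crossing $t$ minus the weight crossing $t+1$. This is zero. The weight leaving $0$ is $\gamma$. The distances to $p$ therefore telescope when we sum over $t$. Dropping the chain-edge squares and the final distance gives
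$$\sum_t\langle G_t,z_t-p\rangle+L'\sum_t\|z_t-z_{s(t)}\|^2+\frac\omega2\sum_{k,e}\|\delta_e^k\|^2\le\frac\gamma2\|z_0-p\|^2. \tag{4}$$

**The multipliers.** In period $k$, the multiplier $y_e^{k-1}$ enters slot $e$ with a minus sign and slot $e^+$ with a plus sign. Its contribution to the first sum in (4) is $k\langle y_e^{k-1},\delta_e^k\rangle$. Since $y_e^k=y_e^{k-1}+\beta k\delta_e^k$ and $\beta k^2\le\omega$,
$$\frac{\|y_e^k\|^2-\|y_e^{k-1}\|^2}{2\beta}\le k\langle y_e^{k-1},\delta_e^k\rangle+\frac\omega2\|\delta_e^k\|^2. \tag{5}$$

**The losses.** Fix $t=(k-1)m+j$ and let $h(x)=\phi_j(w_t)+\langle g_t,x-w_t\rangle$. By convexity, $h\le\phi_j$. We have $x_j^k-w_t=(k/A_k)(z_t-z_{s(t)})$ and $k^2/A_k\le2$. Smoothness gives
$$A_k\phi_j(x_j^k)\le A_kh(x_j^k)+L'\|z_t-z_{s(t)}\|^2 .$$
Because $h$ is affine, $A_kh(x_j^k)=A_{k-1}h(x_j^{k-1})+k\,h(p)+k\langle g_t,z_t-p\rangle$. Thus
$$A_k\big(\phi_j(x_j^k)-\phi_j(p)\big)-A_{k-1}\big(\phi_j(x_j^{k-1})-\phi_j(p)\big)\le k\langle g_t,z_t-p\rangle+L'\|z_t-z_{s(t)}\|^2. \tag{6}$$

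Sum (5) over $k,e$ and (6) over $k,j$. The right-hand sides add up to the left-hand side of (4). As $A_0=0$ and $y^0=0$,
$$A_K\sum_j\big(\phi_j(x_j^K)-\phi_j(p)\big)+\frac1{2\beta}\sum_e\|y_e^K\|^2\le\frac\gamma2\|z_0-p\|^2. \tag{7}$$

**The gradients at the optimum.** Let $y_e^*=\sum_{j\in I_e}\nabla\phi_j(p)$, so that $\sum_e\|y_e^*\|^2=\operatorname{Imb}(\pi)$. Since $A_Kx_j^K=\sum_kk\,z_{k,j}$, we have
$$y_e^K=\beta A_K(x_{e^+}^K-x_e^K).$$
The difference $x_j^K-x_m^K$ is the sum of $x_e^K-x_{e^+}^K$ over the $e<m$ with $j\in I_e$. Using $\sum_j\nabla\phi_j(p)=0$, we obtain
$$A_K\sum_j\langle\nabla\phi_j(p),x_j^K-p\rangle=A_K\sum_j\langle\nabla\phi_j(p),x_j^K-x_m^K\rangle=-\frac1\beta\sum_e\langle y_e^*,y_e^K\rangle .$$
Combining this with (7) gives
$$A_K\sum_jD_{\phi_j}(x_j^K,p)\le\frac\gamma2\|z_0-p\|^2+\frac1\beta\sum_e\Big(\langle y_e^*,y_e^K\rangle-\tfrac12\|y_e^K\|^2\Big)\le\frac\gamma2\|z_0-p\|^2+\frac{\operatorname{Imb}(\pi)}{2\beta}.$$
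The theorem follows from $A_K\ge K^2/2$ and $\beta K^2=\omega$. ∎

## Appendix B: Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Fix $h\in\{0,\dots,\ell-1\}$. The dyadic intervals of length $2^h$ are the cosets of an additive subgroup $V_h$ of the field, with $|V_h|=2^h$.

First let $a$ be uniform on the nonzero field elements. Distinct workers $i,i'$ share an interval exactly when $a(i-i')\in V_h\setminus\{0\}$. This has probability $q=(2^h-1)/(m-1)$. The probability is the same for a uniform order. Summing over all dyadic intervals $I$ of length $2^h$,
$$\mathbb E\sum_I\Big\|\sum_{\pi(i)\in I}g_i^*\Big\|^2=\sum_i\|g_i^*\|^2+q\sum_{i\ne i'}\langle g_i^*,g_{i'}^*\rangle=(1-q)\sum_i\|g_i^*\|^2 .$$
The sets $I_e$ are distinct dyadic intervals, so summing over $h$ bounds the expected imbalance by $\ell\sum_i\|g_i^*\|^2$. A hashed order gives each nonzero $a$ probability at most $2/(m-1)$, which costs at most a factor two.

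For the load, take a uniform order and fix $r$. Worker $i$ is counted at $r$ exactly when its slot is among the $\tau_i$ cyclically consecutive slots starting at that of $r$. These windows are nested. Given workers with lags $\tau_{(1)}\le\dots\le\tau_{(n)}$ are therefore all counted with probability
$$\prod_{u=1}^n\frac{(\tau_{(u)}-u+1)_+}{m-u+1}\le\prod_{u=1}^n\frac{\tau_{(u)}}m .$$
Let $N_r$ be the number counted. Summing over all subsets of workers gives $\mathbb E2^{N_r}\le\prod_i(1+\tau_i/m)\le e^{\bar\tau}$. Only $r$ modulo $m$ matters, so $2^{\mathbb E\Lambda}\le\mathbb E2^\Lambda\le me^{\bar\tau}$. Taking logarithms proves the claim. ∎

**Proof of Lemma 2.** Let $\phi_i$ be the function given to worker $i$ in Algorithm 2. It is convex and $2L$-smooth. The sum $\sum_i\phi_i$ equals $mG$ up to a constant, so $p$ minimizes it.

Since $\nabla F(p)+\lambda(p-v)=0$,
$$\nabla\phi_i(p)=(\nabla f_i(p)-c_i)-(\nabla F(p)-\bar c).$$
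Centering does not increase a sum of squares, so Lemma 1 gives $\mathbb E\operatorname{Imb}(\pi)\le2\ell Lm\,S(c,p)$.

By (1) and Jensen's inequality,
$$\sum_iD_{\phi_i}(x_i,p)=\sum_i\Big(D_{f_i}(x_i,p)+\tfrac\lambda2\|x_i-p\|^2\Big)\ge\frac m2\Big(S(c',p)+\lambda\|z'-p\|^2\Big).$$
Theorem 1 now bounds the expectation in the lemma by
$$\frac{2(4L\,\mathbb E\Lambda+\ell\omega)}{mK^2}\|z-p\|^2+\frac{4\ell L}{\omega}S(c,p).$$
Substitute $\omega=4\ell L/\theta$ and use $\theta\le1$. ∎

We record one more consequence of (1). Write $c(x)=(\nabla f_i(x))_i$. If $G$ has the form (3), or if $G=F$, and $p$ minimizes $G$, then
$$S(c(x),p)\le2D_F(x,p)\le2\big(G(x)-G(p)\big). \tag{8}$$

## Appendix C: Proof of Theorem 2

Give states the norm $\|(z,c)\|_\lambda^2=\lambda\|z\|^2+\frac1{Lm}\sum_i\|c_i\|^2$, and put $u(x)=(x,c(x))$. By (8) and strong convexity,
$$\|u(x)-u(x^*)\|_\mu^2\le4\big(F(x)-F^*\big). \tag{9}$$

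Start from the state $u(x_0)$. From a state $(z,c)$, run an epoch with
$$v=z,\qquad\lambda=\rho\mu/8,\qquad\theta=\rho^2/64,\qquad K=\lceil\theta^{-1}\sqrt{H/\lambda}\,\rceil .$$
Let $\Phi=\|(z,c)-u(x^*)\|_\mu^2$, and let $p$ minimize this epoch's objective $G$.

From $G(p)\le G(x^*)$ we get $F(p)-F^*\le\frac\lambda2\|z-x^*\|^2$. By (9) and then the triangle inequality,
$$\|u(p)-u(x^*)\|_\mu^2\le\rho\Phi/4,\qquad\|(z,c)-u(p)\|_\mu^2\le2\Phi .$$
The norms satisfy $\|\cdot\|_\lambda^2\le\|\cdot\|_\mu^2\le(8/\rho)\|\cdot\|_\lambda^2$. Lemma 2 therefore gives, conditionally on the state,
$$\mathbb E\|(z',c')-u(p)\|_\mu^2\le\frac8\rho\cdot\theta\cdot2\Phi=\rho\Phi/4 .$$
Hence the new value of $\Phi$ has conditional expectation at most $2(\rho/4+\rho/4)\Phi=\rho\Phi$.

Initially $\Phi\le4\Delta$, by (9). Smoothness gives $F(z)-F^*\le\kappa\Phi/2$. After $n$ epochs, the expected error is at most $2\kappa\Delta\rho^n$. Each hashed order uses $\ell$ bits. ∎

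## Appendix D: Proofs of Theorem 3 and Corollary 1

**Proof of Theorem 3.** We obtain error at most $1100\,\varepsilon$, which suffices after rescaling $\varepsilon$. Put
$$\lambda_0=\varepsilon/R^2\le L,\qquad K_0=\sqrt{H/\lambda_0},\qquad G_0(x)=F(x)+\tfrac{\lambda_0}2\|x-x_0\|^2 .$$
Let $p_0$ minimize $G_0$. Comparison with $x^*$ gives $\|p_0-x_0\|\le R$ and $\min G_0\le F^*+\varepsilon/2$. Note that $H\ge16L/m$.

*Phase 1: deterministic start.* Run $\lceil K_0\rceil$ steps of Nesterov's method on $G_0$ from $x_0$. Let $x$ be the output, and collect $c=c(x)$. By (2) and (8),
$$S(c,p_0)\le8LR^2/K_0^2=8L\varepsilon/H\le m\varepsilon .$$

*Phase 2: improving the stored gradients.* We maintain a deterministic number $B$ with $\mathbb ES(c,p_0)\le B\varepsilon$, starting from $B=m$. While $B\ge256$, run an epoch on $G_0$ from $(x_0,c)$ with
$$\theta=B^{-1/4},\qquad K=\lceil K_0B^{-1/4}\rceil .$$
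Lemma 2 gives $\mathbb ES(c',p_0)\le2B^{3/4}\varepsilon\le B^{7/8}\varepsilon$. Replace $c$ by $c'$ and $B$ by $B^{7/8}$.

There are $O(\log\log m)$ such epochs. Each at least halves $B$, so the values $B^{-1/4}$ sum to $O(1)$. The phase takes $O(K_0+\log\log m)$ periods. At its end, the state $(z,c)=(x_0,c)$ satisfies
$$\mathbb E\big[S(c,p_0)+\lambda_0\|z-p_0\|^2\big]\le257\,\varepsilon. \tag{10}$$

*Phase 3: increasing the regularization.* Let $\bar\lambda=\min\{m\lambda_0,L\}$. Define
$$\lambda_{j+1}=\min\big\{2(\lambda_j/\lambda_0)^{1/4}\lambda_j,\ \bar\lambda\big\}$$
up to the first index $J$ with $\lambda_J=\bar\lambda$. Before the cap is reached, $\lambda_j/\lambda_0$ grows doubly exponentially, so $J=O(\log\log m)$.

For $j=0,\dots,J-1$, run an epoch on $G_j$ from the current state with
$$\theta_j=\frac{\lambda_j}{6\lambda_{j+1}},\qquad K=\lceil\theta_j^{-1}\sqrt{H/\lambda_j}\,\rceil .$$
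Its output $(z',c')$ becomes the current state, and we set
$$G_{j+1}(x)=G_j(x)+\tfrac12(\lambda_{j+1}-\lambda_j)\|x-z'\|^2 .$$
Each $G_j$ has the form (3) with parameter $\lambda_j$. Let $p_j$ be its minimizer. Define
$$\Phi_j=S(c,p_j)+\lambda_j\|z-p_j\|^2,\qquad \zeta_j=\tfrac12\lambda_{j+1}\|z'-p_j\|^2 ,$$
where $(z,c)$ is the state after $j$ epochs of this phase.

The inequalities $G_{j+1}(p_{j+1})\le G_{j+1}(p_j)$ and $G_j(p_j)\le G_j(p_{j+1})$ imply
$$\|z'-p_{j+1}\|\le\|z'-p_j\|,\qquad G_j(p_{j+1})-G_j(p_j)\le\zeta_j,\qquad\min G_{j+1}\le\min G_j+\zeta_j .$$
By (8), $S(c',p_{j+1})\le2S(c',p_j)+4\zeta_j$. Consequently
$$\Phi_{j+1}\le2S(c',p_j)+6\zeta_j\le\frac{3\lambda_{j+1}}{\lambda_j}\Big(S(c',p_j)+\lambda_j\|z'-p_j\|^2\Big).$$
Lemma 2 gives $\mathbb E\Phi_{j+1}\le\mathbb E\Phi_j/2$ and $\mathbb E\zeta_j\le\mathbb E\Phi_j/12$. With (10),
$$\mathbb E\Phi_J\le257\,\varepsilon,\qquad\sum_j\mathbb E\zeta_j\le43\,\varepsilon .$$

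Epoch $j$ has $K\le1+12K_0(\lambda_j/\lambda_0)^{-1/4}$, and $\lambda_j/\lambda_0\ge2^j$ for $j<J$. This phase also takes $O(K_0+\log\log m)$ periods.

*Phase 4: deterministic finish.* Run $\lceil K_0\rceil$ steps of Nesterov's method on $G_J$ from the current $z$, and return the output $\hat x$. By (2),
$$G_J(\hat x)-\min G_J\le4L\min\{1,\lambda_0/H\}\,\|z-p_J\|^2\le4\bar\lambda\|z-p_J\|^2\le4\Phi_J .$$
Since $F\le G_J$,
$$\mathbb EF(\hat x)-F^*\le4\,\mathbb E\Phi_J+\sum_j\mathbb E\zeta_j+\varepsilon/2\le1100\,\varepsilon .$$
Each full-gradient step takes one commit per worker and $O(1)$ periods. Randomness is used only for the $O(\log\log m)$ orders of Phases 2 and 3. ∎

**Proof of Corollary 1.** (a) Put $\eta=\sqrt{H/L}\le4\ell/\sqrt m$ and $\varepsilon_0=LR^2/K^2$. If $\eta>1$, the claim follows from (2). Otherwise, let $G$ be given by (3) with $v=x_0$, zero constant and $\lambda=\sqrt\eta\,L/K^2$. Let $p$ minimize $G$.

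Run $K$ steps of Nesterov's method on $G$, and collect the local gradients $c$ at the output. By (2) and (8), $S(c,p)\le8\varepsilon_0$. Run one epoch from $(x_0,c)$ with parameters $\theta=\eta$ and $K$. Lemma 2 gives $\mathbb E\,\lambda\|z'-p\|^2\le9\eta\varepsilon_0$.

Finally, run $K$ steps of Nesterov's method on $G$ from $z'$. Then
$$\mathbb EF(\hat x)-F^*\le\frac{4L}{K^2}\,\mathbb E\|z'-p\|^2+\frac{\lambda R^2}2\le37\sqrt\eta\,\varepsilon_0 .$$

(b) Apply Algorithm 1 directly to the $f_i$ from a point $z$, with $L'=L$ and $\omega=\mu mK^2/(8\ell)$. Let $z'$ be the mean of its outputs. Theorem 1, strong convexity and $K^2\ge16\kappa/m$ give
$$\|z'-x^*\|^2\le\frac12\|z-x^*\|^2+\frac{16\,\ell\operatorname{Imb}(\pi)}{\mu^2m^2K^2},$$
where the imbalance refers to the vectors $\nabla f_i(x^*)$. This holds for every $z$ and $\pi$, so we may iterate it $n$ times with the same order. Sum the geometric series and apply Lemma 1. ∎

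## Appendix E: Proof of Theorem 4

Both parts adapt the split quadratic chain of Woodworth and Srebro (2016). The method consists of $2^b$ deterministic runs, one for each outcome of the bits.

**Part (a).** Put $q=m/2^{b+1}$, $T=\lceil Q/q\rceil$ and $N=2T+1$. Let $d\ge2^b(Q+1)+N$. We choose orthonormal vectors $v_1,\dots,v_N$ and sets $E_1,\dots,E_{N+1}$ of $m/2$ workers each. Write
$$\xi_0=R/\sqrt{N+1},\qquad\xi_r=\langle v_r,x\rangle\quad(1\le r\le N),\qquad\xi_{N+1}=0,$$
and define
$$f_i(x)=\frac L8\sum_{r:\ i\in E_r}(\xi_{r-1}-\xi_r)^2 .$$
Each $f_i$ is convex. It is $L$-smooth because the second-difference matrix has norm at most $4$.

Execute all runs together in $T$ stages, with at most $q$ queries per run in each stage. At the end of stage $r$, make two choices:

* Take $E_r$ among the workers that no run queried in this stage. At most $2^bq=m/2$ workers were queried.
* Take $v_r$ orthogonal to $v_1,\dots,v_{r-1}$ and to all query points so far.

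After stage $T$, choose the remaining vectors orthogonal to all queries and outputs. Choose the remaining sets arbitrarily.

During stage $r$, answer each query using only the terms with index below $r$, which are already defined. These answers agree with the final functions. The queried worker does not hold term $r$, and every later term has zero value and zero gradient at the query point.

The objective is $F=\frac L{16}\sum_{r=1}^{N+1}(\xi_{r-1}-\xi_r)^2$. Its minimum is $L\xi_0^2/(16(N+1))$. It is attained at a point of norm at most $R$, with $\xi_r=\xi_0(1-r/(N+1))$.

Every output has $\xi_{T+1}=0$. By Cauchy–Schwarz, its value is at least $L\xi_0^2/(16(T+1))$. The gap is therefore at least $LR^2/(64(T+1)^2)$. Finally, $T+1\le2(1+2^bQ/m)$. ∎

**Part (b).** Put $T=\lceil2Q/m\rceil$ and $N=2T$. Define $\nu>0$ by $2\cosh\nu-2=8/(\kappa-1)$, so that $\nu\le4/\sqrt\kappa$.

For each outcome $w$ of the bits, use separate coordinates $\xi_1^w,\dots,\xi_N^w$, and put $\xi_0^w=1$. Define the links
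$$\psi_r^w=(\xi_{r-1}^w-\xi_r^w)^2\quad(1\le r\le N),\qquad\psi_{N+1}^w=(1-e^{-\nu})(\xi_N^w)^2 .$$
Divide the queries of run $w$ into consecutive blocks of $m/2$. Let $E_r^w$ be a set of $m/2$ workers that this run does not query in block $r$. For $r>T$, choose the set arbitrarily. Put
$$f_i(x)=\frac\mu2\|x\|^2+\frac{L-\mu}8\sum_w\ \sum_{r:\ i\in E_r^w}\psi_r^w .$$
These functions are $\mu$-strongly convex and $L$-smooth. Every link has weight $(L-\mu)/16$ in $F$. Substitution into $\nabla F=0$ shows that $x^*$ has $\xi_r^w=e^{-\nu r}$ for every $w$.

Fix a run $w$. We claim that in blocks $1,\dots,r$, every gradient it receives vanishes on $\xi_r^w,\dots,\xi_N^w$. Consider the first gradient that does not vanish on these coordinates. By the span assumption, its query point vanishes on them. So the queried worker holds link $r$, and the query has $\xi_{r-1}^w\ne0$. By induction on $r$, the query is in block $r$ or later; for $r=1$ this is trivial. It cannot be in block $r$, by the choice of $E_r^w$. This proves the claim.

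The output of run $w$ thus vanishes on $\xi_{T+1}^w,\dots,\xi_{2T}^w$. Therefore
$$\frac{\|\hat x-x^*\|^2}{\|x^*\|^2}\ge2^{-b}\,\frac{\sum_{r=T+1}^{2T}e^{-2\nu r}}{\sum_{r=1}^{2T}e^{-2\nu r}}\ge2^{-b-1}e^{-2\nu T}\ge2^{-b-1}e^{-8T/\sqrt\kappa}.\qquad∎$$
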